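\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\title{\LARGE\bf Optimal Control of Linear Cost Networks\\ with Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the theory of linear cost networks to nodes with limited storage and links with limited, possibly shared, capacity. The dynamics may be unstable. We assume that the inputs preserve positivity and that no nonzero state can evolve at zero cost forever when the capacities are ignored. Cost-free nodes can be deleted beforehand if they need no capacity. Three linear programs of polynomial size then decide whether the optimal cost is finite for every initial state within the storage limits. When it is, the cost is linear near the origin and lies between two constant multiples of $\sum_j (x_j+x_j^{2^{k_j}})$, where the integers $k_j\in\{0,\dots,n\}$ are given by one of the programs. The exact cost and an optimal input are obtained from a finite-horizon linear program. When the growth is superlinear, we determine the order of the shortest exact horizon. Without capacities, the result reduces to the theorem of Ohlin, Tegling and Rantzer.
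\end{abstract}

\section{Introduction}

Stocks of material, queued data and stored heat cannot be negative, and their dynamics are naturally described by positive systems. If the cost is linear and the inputs are bounded in proportion to the state, the Bellman equation of such a system has a linear solution~\cite{rantzer22}. Ohlin, Tegling and Rantzer~\cite{otr} established this for the coupled input constraints that arise in routing. Their main theorem relates finiteness of the optimal cost to a fixed point equation and to boundedness of a linear program. Related results now cover norm constraints~\cite{lirantzer}, general cones~\cite{pates} and semilinear dynamics~\cite{libertsekas}. In each of these settings the optimal cost is linear, a property that is generally lost once a link or a buffer has a fixed capacity.

In this paper we extend the theorem of~\cite{otr} to arbitrary storage limits on individual nodes and arbitrary nonnegative linear capacity constraints on the inputs. We require positivity of the dynamics and an observability condition on the cost. The latter is no restriction when there are no capacities. Finiteness of the optimal cost on the whole state space is still decided by linear programs of polynomial size. When the cost is finite, its growth is determined explicitly: a load $R$ at a node with unlimited storage costs on the order of $R^{2^k}$, where $k$ is an integer attached to the node. Thus the growth may be linear, quadratic or quartic, but never cubic. We also show that a finite-horizon linear program gives the exact solution. For $k\ge1$, the horizon that this load requires is of order $R^{2^{k-1}}$.

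The closest work is that of Schurig, Ohlin, Rantzer, Tegling and Findeisen~\cite{schurig}. It treats finite node and link capacities for $x(t+1)=x(t)+Bu(t)$ with $B$ an incidence matrix. It constructs an admissible linear feedback and derives suboptimality bounds for model predictive control. More general, possibly unstable dynamics are left there as a direction to which the admissibility argument does not directly extend. We treat such dynamics, and Example~\ref{ex:store} shows that linear feedback is then insufficient. Capacitated routing with pure storage dynamics goes back at least to~\cite{moss}, and quadratic growth of the cost is familiar for fluid models of queues~\cite{meyn}. For general linear systems, even verifying control invariance of a polytope is coNP-complete~\cite{villanueva}.

Several ideas below come from elsewhere. Our spectral condition is an analogue of the classical one for stabilization by bounded inputs without sign constraints~\cite{yang}. The Laurent expansion in Lemma~\ref{le:depth} is the method of sensitive discount optimality~\cite{veinott}, and chains of generalized eigenvectors for controlled nonnegative matrices are studied in~\cite{rothblum,zijm}. Using the unconstrained optimal cost as an exact terminal cost is standard in linear quadratic control~\cite{scokaert}. Exponents that are exponential in the dimension also occur for termination times of vector addition systems~\cite{zuleger}. The contributions here are the finiteness criterion, the growth law and the sharp order of the horizon.

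Section II fixes the notation and the problem. Section III states and proves the main result, Theorem~\ref{th:main}. Section IV treats exact computation. Section V gives a network in which the largest exponent is attained, and Section VI concludes.

\section{Preliminaries}

\subsection{Notation}
Inequalities between vectors or matrices hold entry by entry. We write $e_j$ for a unit vector, $\one$ for a vector of ones, $|x|$ for the $1$-norm and $\rho(P)$ for the spectral radius. For a vector $v$, $\min\{v,0\}$ is the smallest number among its entries and zero. For an index set $S$, the vector $x_S$ equals $x$ on $S$ and zero elsewhere. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the problem data, but not on the initial state, the trajectory or the horizon.

\subsection{Problem setup}
We study the problem
\begin{equation}\label{eq:prob}
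\begin{aligned}
\text{Minimize}\;\;&\sum_{t=0}^\infty\left[s^\top x(t)+r^\top u(t)\right]\\
\text{subject to}\;\;&x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0\\
&u(t)\in U(x(t))\\
&x(t)\le\bar x,\quad Gu(t)\le h.
\end{aligned}
\end{equation}
Here $x\in\R^n$, and $u\in\R^m$ is split into blocks $u_1,\dots,u_M$. The vector $r$ and the columns of $B$ are split in the same way, and
\[
U(x)=\{u\ge0:\ \one^\top u_i\le E_i^\top x,\ i=1,\dots,M\}.
\]
The data $s$, $r$, $E_i$ and $G$ are nonnegative, $h>0$ and $\bar x\in(0,\infty]^n$. The last line of \eqref{eq:prob} contains the \emph{capacities}. The problem in~\cite{otr} is the case $G=0$, $\bar x=\infty$.

A trajectory is \emph{admissible} if it satisfies all constraints in \eqref{eq:prob}. The optimal cost is denoted $J^*(x_0)$, and is infinite if there is no admissible trajectory. Let
\[
X=\{x\in\R^n_+:x\le\bar x\},\qquad \cB=\{j:\bar x_j<\infty\},
\]
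and let $\cI$ be the set of remaining nodes, whose storage is unlimited.

Let $\cK$ be the set of gains $K$ with $Ke_j\in U(e_j)$ for all $j$. For $x\ge0$,
\begin{equation}\label{eq:gains}
U(x)=\{Kx:K\in\cK\}.
\end{equation}
Indeed, $u\in U(x)$ is produced by the gain with blocks $K_i=u_iE_i^\top/(E_i^\top x)$, where $K_i=0$ if the denominator vanishes. The other inclusion is immediate. Define also
\[
H(w,g)=A^\top w+\sum_{i=1}^M\min\{g_i+B_i^\top w,0\}E_i .
\]
Minimizing over one block at a time gives, for $x\ge0$,
\begin{equation}\label{eq:H}
H(w,g)^\top x=\min_{u\in U(x)}\left[g^\top u+w^\top(Ax+Bu)\right].
\end{equation}
A lower bound on an entry of $H(w,g)$ is a linear constraint once each minimum is replaced by a variable $\zeta_i\le0$ with $\zeta_i\one\le g_i+B_i^\top w$. The fixed point equation of~\cite{otr} reads
\begin{equation}\label{eq:p}
p=s+H(p,r).
\end{equation}

\section{Main result}

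Two assumptions are used throughout the rest of the paper.

\begin{assumption}\label{as:pos}
$A+BK\ge0$ for all $K\in\cK$.
\end{assumption}

\begin{remark}
By \eqref{eq:gains}, this says that inputs in $U(x)$ keep the state nonnegative. It is equivalent to $H(e_j,0)\ge0$ for all $j$. It follows from the two assumptions in the arXiv version of~\cite{otr}, and it is the hypothesis used when that theorem is restated in~\cite{heuristic}.
\end{remark}

Call a set $Z$ of nodes \emph{cost-free} if each $j\in Z$ has an input $u\in U(e_j)$ such that $s_j+r^\top u=0$ and $Ae_j+Bu$ is supported in $Z$.

\begin{assumption}\label{as:obs}
There is no nonempty cost-free set.
\end{assumption}

\begin{remark}\label{re:free}
This holds if $s>0$. More generally, let $Z$ be the union of all cost-free sets, which is itself cost-free. Suppose that $Z\subseteq\cI$ and that the inputs above can be chosen with $Gu=0$. Then $Z$ can be deleted without changing the optimal cost. In one direction, the gains \eqref{eq:gains} of an admissible trajectory, restricted to the other nodes, generate a smaller trajectory of the reduced network. In the other, content that enters $Z$ can be kept there using neither cost nor capacity. The reduced network satisfies both assumptions, since a cost-free set in it could be added to $Z$.
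\end{remark}

We need two kinds of objects. A \emph{parking gain} is a gain $K\in\cK$ such that
\[
GKe_j=0,\qquad \big((A+BK)e_j\big)_\cB=0\qquad\text{for all }j\in\cI,
\]
and such that the principal submatrix of $A+BK$ on $\cI$ has spectral radius at most one. Such a gain holds the content of $\cI$ without using any capacity and without exponential growth. A \emph{storage trajectory} is a finite sequence with $\xi(0)=\bar x_\cB$ and
\[
\begin{gathered}
\nu(t)\in U(\xi(t)),\qquad G\nu(t)\le h,\\
\xi(t+1)=\big(A\xi(t)+B\nu(t)\big)_\cB\le\bar x .
\end{gathered}
\]
It starts with all buffers full and disregards whatever leaves $\cB$.

Consider the following three linear programs. The first is the program of~\cite{otr}, with the signs as in~\cite{heuristic}:
\begin{equation}\label{eq:lp1}
\begin{aligned}
\text{Maximize}\;\;&\one^\top p\ \text{ over }p\ge0\\
\text{subject to}\;\;&p\le s+H(p,r).
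\end{aligned}
\end{equation}
In the second, superscripts are indices and $w^{n+2}=0$:
\begin{equation}\label{eq:lp2}
\begin{aligned}
\text{Maximize}\;\;&\one^\top w^{n+1}_\cI\ \text{ over }w^1,\dots,w^{n+1},\mu\ge0\\
\text{subject to}\;\;&w^\ell_j+w^{\ell+1}_j\le H(w^\ell,G^\top\mu)_j\\
&\text{for }j\in\cI,\ \ell=1,\dots,n+1.
\end{aligned}
\end{equation}
The third is
\begin{equation}\label{eq:lp3}
\begin{aligned}
\text{Maximize}\;\;&\eta\le1\ \text{ over storage trajectories}\\
\text{subject to}\;\;&\xi(n)\le(1-\eta)\bar x_\cB .
\end{aligned}
\end{equation}
The \emph{depth} $k_j$ of a node $j\in\cI$ is the largest $\ell$ such that $w^\ell_j>0$ at some feasible point of \eqref{eq:lp2}. We put $k_j=0$ if there is no such $\ell$, and also for $j\in\cB$. The feasible set is a convex cone, so a single feasible point of maximal support gives all depths. Moreover, \eqref{eq:lp2} is bounded exactly when all depths are at most $n$. Put
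\[
\Phi(x)=\sum_{j=1}^n\Big(x_j+x_j^{2^{k_j}}\Big).
\]

Given a solution $p$ of \eqref{eq:p}, let $K^*$ be the sparse gain of~\cite{otr}. Its $i$th block is $e_\sigma E_i^\top$, where $\sigma$ indexes a smallest entry of $r_i+B_i^\top p$, if that entry is negative. Otherwise the block is zero.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:pos} and \ref{as:obs} hold. The following are equivalent:
\begin{itemize}
\item[($i$)] $J^*(x_0)$ is finite for every $x_0\in X$.
\item[($ii$)] Equation \eqref{eq:p} has a solution $p\ge0$, there is a parking gain, and some storage trajectory reaches a state $\xi(t)<\bar x$.
\item[($iii$)] The programs \eqref{eq:lp1} and \eqref{eq:lp2} are bounded, and \eqref{eq:lp3} has a feasible point with $\eta>0$.
\end{itemize}
In that case $p$ is unique and positive, and
\begin{equation}\label{eq:law}
c\,\Phi(x)\le J^*(x)\le C\,\Phi(x)\qquad\text{for all }x\in X.
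\end{equation}
Moreover, let $\vartheta>0$ be so small that $x\ge0$ and $p^\top x\le\vartheta$ imply $x\le\bar x$ and $GK^*x\le h$. For all such $x$ we have $J^*(x)=p^\top x$, and the feedback $u=K^*x$ is optimal.
\end{theorem}

\begin{remark}
Without capacities, Remark~\ref{re:free} always applies. After the deletion, $K^*$ is a parking gain whenever $p$ exists, the storage condition is void and $\vartheta$ is arbitrary. Theorem~\ref{th:main} then becomes the theorem of~\cite{otr}, for any $s\ge0$. In the original coordinates, the deletion adds the constraint $p_Z=0$ to \eqref{eq:lp1}. This constraint is needed: in the shortest path example of~\cite{otr} the cost is finite, yet every nonnegative multiple of $\one$ is feasible in \eqref{eq:lp1}.
\end{remark}

The proof occupies the next four subsections.

\subsection{Comparison and the problem without capacities}

\begin{lemma}\label{le:comp}
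Let $S$ be a set of nodes. Suppose that a finite or infinite sequence satisfies $x(t)\ge0$, $u(t)\in U(x(t))$ and
\[
x(t+1)\ge\big(Ax(t)+Bu(t)\big)_S .
\]
For any $0\le x'(0)\le x(0)$ there is a sequence $(x',u')$ that satisfies these conditions with equality in the recursion, and has $x'(t)\le x(t)$ and $u'(t)\le u(t)$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Write $u(t)=K(t)x(t)$ by \eqref{eq:gains} and put $u'(t)=K(t)x'(t)$. The claim follows by induction, since $K(t)$ and $A+BK(t)$ are nonnegative.
\end{IEEEproof}

The next lemma is essentially known~\cite{otr,libertsekas}. We include the proof because we apply it to two different problems.

\begin{lemma}\label{le:fix}
Give each of finitely many nodes $j$ a nonempty finite set of pairs $(f,a)$, where $f\ge0$ is a number and $a\ge0$ is a vector. Let $F(v)_j$ be the minimum of $f+a^\top v$ over this set. Suppose that some iterate $F^N(0)$ is positive. The following are equivalent:
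\begin{itemize}
\item[(a)] $F$ has a fixed point $v\ge0$.
\item[(b)] The polyhedron $\{v\ge0:v\le F(v)\}$ is bounded.
\item[(c)] No nonzero $w\ge0$ satisfies $a^\top w\ge w_j$ for all nodes $j$ and all their pairs.
\end{itemize}
The fixed point is then unique, positive and equal to $\lim_tF^t(0)$. Any matrix whose columns are minimizing vectors $a$ at the fixed point, one for each node, is Schur stable.
\end{lemma}
\begin{IEEEproof}
The polyhedron contains $0$, and (c) says that its recession cone is trivial. So (b) and (c) are equivalent. The iterates $F^t(0)$ increase and lie in the polyhedron. Under (b) they therefore converge to a positive fixed point.

Now let $v\ge0$ be any fixed point, and collect minimizing pairs so that $v=f+P^\top v$. Then $\sum_t(P^\top)^tf\le v$. The vector $q=\sum_{t<N}(P^\top)^tf$ satisfies $q\ge F^N(0)>0$, and $\sum_t(P^\top)^tq\le Nv$. Hence $P$ is Schur stable. Any $v'\le F(v')$ satisfies $v'\le f+P^\top v'$, so $v'\le v$. This gives (b) and uniqueness.
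\end{IEEEproof}

An \emph{action} at node $j$ is a vertex $u$ of the polytope $U(e_j)$. Its \emph{successor} is $a=Ae_j+Bu\ge0$ and its cost is $s_j+r^\top u$. By \eqref{eq:H}, the map $F(v)=s+H(v,r)$ has the form required in Lemma~\ref{le:fix}. Also, $F^t(0)^\top x$ is the least cost of $t$ steps from $x$ without capacities.

The zero set of $F^{t+1}(0)$ consists of the nodes having an action of zero cost whose successor is supported in the zero set of $F^t(0)$. These sets decrease, and within $n$ steps they become stationary at a cost-free set. Hence $F^n(0)>0$ by Assumption~\ref{as:obs}. Every admissible trajectory consequently satisfies
\begin{equation}\label{eq:obs}
\sum_{t=0}^{T}|x(t)|\le C\sum_{t=0}^{T+n-1}\left[s^\top x(t)+r^\top u(t)\right]
\end{equation}
for all $T\ge0$. In particular, finite cost implies $x(t)\to0$.

Suppose that $p\ge0$ solves \eqref{eq:p}. By Lemma~\ref{le:fix} it is unique and positive, so $\vartheta$ exists, and $A+BK^*$ is Schur stable. Letting $t\to\infty$ in $J^*(x)\ge F^t(0)^\top x$ gives $J^*(x)\ge p^\top x$. Since
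\[
p^\top(A+BK^*)x=p^\top x-(s+K^{*\top}r)^\top x\le p^\top x
\]
for $x\ge0$, the feedback $K^*$ is admissible from every state with $p^\top x\le\vartheta$, and its cost is $p^\top x$. This proves the last statement of Theorem~\ref{th:main}.

\subsection{Nodes with limited storage}

\begin{lemma}\label{le:store}
If some storage trajectory reaches a state $\xi(t)<\bar x$, then one does so at time $t=n$.
\end{lemma}
\begin{IEEEproof}
We may assume $\cB\ne\emptyset$. Let $\nu_0$ be the first input of the given trajectory. The constant sequence $(\bar x_\cB,\nu_0)$ satisfies the hypothesis of Lemma~\ref{le:comp} with $S=\cB$, so storage trajectories of every length exist. Let $S_t$ be the set of $j\in\cB$ such that $\xi_j(t)<\bar x_j$ for some storage trajectory. By averaging, one trajectory has this property for all $j\in S_t$ at once. Placing the pair $(\bar x_\cB,\nu_0)$ in front of it and applying Lemma~\ref{le:comp} shows that $S_t\subseteq S_{t+1}$.

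Suppose that $S_{t+1}=S_t$. Let $(\xi,\nu)$ be any storage trajectory of length $t+2$. Let $\xi'$ be one of length $t$ with $\xi'_j(t)<\bar x_j$ on $S_t$. The vector $\bar x_\cB-\xi(t+1)$ is supported in $S_t$. For small $\theta\in(0,1)$ we thus have
\[
\xi'(t)\le\theta\xi(t+1)+(1-\theta)\bar x_\cB .
\]
At the state on the right, the input $\theta\nu(t+1)+(1-\theta)\nu_0$ respects the constraints. It leads to a state whose part in $\cB$ is at most $\theta\xi(t+2)+(1-\theta)\bar x_\cB$. By Lemma~\ref{le:comp}, $\xi'$ can be extended by one step to a state below this bound. Hence $S_{t+2}\subseteq S_{t+1}$.

The sets $S_t$ therefore increase strictly until they become stationary. Since they eventually equal $\cB$, we have $S_n=\cB$.
\end{IEEEproof}

\subsection{Nodes with unlimited storage}

Call an action $u$ at a node of $\cI$ \emph{free} if $Gu=0$ and its successor satisfies $a_\cB=0$. Two observations connect free actions to \eqref{eq:lp2}.

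First, let $w,\mu\ge0$ and suppose that $b_j\le H(w,G^\top\mu)_j$ for $j\in\cI$. All entries of $H(w,G^\top\mu)$ are nonnegative. By \eqref{eq:H} and the capacities, every admissible trajectory satisfies
\begin{equation}\label{eq:drift}
w^\top x_\cI(t+1)\ge b^\top x_\cI(t)-\gamma
\end{equation}
for any $\gamma\ge\mu^\top h+w^\top\bar x_\cB$.

Second, let $w\ge0$ be supported in $\cI$, and suppose that $b_j\le a^\top w$ for every free action, with node $j$ and successor $a$. Then, for all large $\Lambda$,
\begin{equation}\label{eq:lift}
b_j\le H(w+\Lambda\one_\cB,\Lambda G^\top\one)_j,\qquad j\in\cI.
\end{equation}
Indeed, the right side is a minimum over finitely many actions, and $\one^\top Gu+\one^\top a_\cB>0$ for each action that is not free. It follows that the restrictions to $\cI$ of feasible vectors $w^\ell$ in \eqref{eq:lp2} are exactly the nonnegative solutions of
\begin{equation}\label{eq:chain}
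w^\ell_j+w^{\ell+1}_j\le a^\top w^\ell\quad\text{for all $\ell$ and all free actions.}
\end{equation}

\begin{lemma}\label{le:depth}
Let $\cF=\{j\in\cI:k_j\le n\}$.
\begin{itemize}
\item[(a)] If $k_j=n+1$, then $J^*(Re_j)=\infty$ for all large $R$, and there is no parking gain.
\item[(b)] One can choose a free action at each node of $\cF$, with successor supported in $\cF$, such that the matrix $P$ of successors has the following properties. It satisfies $\rho(P)\le1$, and $P_{ij}=0$ whenever $k_i>k_j$. For some weights $\omega>0$,
\begin{equation}\label{eq:omega}
\sum_{i\in\cF:\,k_i=k_j}\omega_iP_{ij}=
\begin{cases}\omega_j&\text{if }k_j\ge1\\ \omega_j-1&\text{if }k_j=0.\end{cases}
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Exponential growth.} Call a vector $w\ge0$ supported in $\cI$ \emph{expanding} if there is $\lambda>1$ with $a^\top w\ge\lambda w_j$ for all free actions. Sums of expanding vectors are expanding. So there is one, $w^\circ$, whose support $\cD$ contains the support of every other. Fix a corresponding $\lambda$.

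The vectors $(\lambda-1)^\ell w^\circ$ satisfy \eqref{eq:chain}, so $k_j=n+1$ on $\cD$. By \eqref{eq:lift} and \eqref{eq:drift}, admissible trajectories obey
\[
w^{\circ\top}x(t+1)\ge\lambda w^{\circ\top}x(t)-\gamma .
\]
They diverge if $w^{\circ\top}x(0)>\gamma/(\lambda-1)$. Hence $J^*(Re_j)=\infty$ for $j\in\cD$ and large $R$.

The vectors $Gu$ and $a_\cB$ are nonnegative on $U(e_j)$. Each column $j\in\cI$ of a parking gain is therefore a convex combination of free actions. The closed loop matrix $Q$ on $\cI$ then satisfies $Q^\top w^\circ\ge\lambda w^\circ$. Since $\rho(Q)\le1$, this forces $\cD=\emptyset$.

It remains to prove (b) for $\cF'=\cI\setminus\cD$ and to show that $k_j\le n$ there. Then $\cF'=\cF$, and (a) follows too. We may assume $\cF'\ne\emptyset$.

\emph{Step 2: Choice of actions.} Call a free action at a node of $\cF'$ \emph{internal} if its successor is supported in $\cF'$. The other free actions at these nodes have $a^\top w^\circ>0$. No nonzero $w\ge0$ supported in $\cF'$ can satisfy $a^\top w\ge\lambda'w_j$, with $\lambda'>1$, for all internal actions. Otherwise $w+\Lambda w^\circ$ would be expanding for large $\Lambda$. Taking $w=e_j$ shows that each node of $\cF'$ has an internal action.

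For $\varepsilon>0$, apply Lemma~\ref{le:fix} on $\cF'$ to the pairs $(1,a/(1+\varepsilon))$ given by the internal actions. Condition (c) of that lemma holds. Dividing the fixed point by $1+\varepsilon$ gives a vector $y$ with
\begin{equation}\label{eq:disc}
(1+\varepsilon)y_j=1+\min_a a^\top y .
\end{equation}
There are finitely many choices of actions, so one choice is minimizing along a sequence $\varepsilon\downarrow0$. Let $P$ be its matrix of successors. Along this sequence $\rho(P)<1+\varepsilon$, so $\rho(P)\le1$. For all $\varepsilon>0$, define
\[
L(\varepsilon)=\big((1+\varepsilon)I-P^\top\big)^{-1}\ge0,\qquad y(\varepsilon)=L(\varepsilon)\one .
\]
This agrees with \eqref{eq:disc} along the sequence. By Cramer's rule, there is a Laurent expansion $y(\varepsilon)=\sum_{\ell\le n}\varepsilon^{-\ell}y^\ell$ at zero. Let $d_j$ be the largest $\ell$ with $y^\ell_j\ne0$, and put $\omega_j=y_j^{d_j}$. Since $y(\varepsilon)\ge\one/(1+\varepsilon)$, we have $0\le d_j\le n$ and $\omega_j>0$.

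All terms in the identity
\[
(1+\varepsilon)y_j(\varepsilon)=1+\sum_iP_{ij}y_i(\varepsilon)
\]
are nonnegative. Comparing leading terms shows that $P_{ij}=0$ if $d_i>d_j$, and gives \eqref{eq:omega} with $d$ in place of $k$.

\emph{Step 3: $k_j\le d_j$.} Let the vectors $w^\ell\ge0$ satisfy \eqref{eq:chain}. On $\cF'$ we have $P^\top w^\ell\ge w^\ell+w^{\ell+1}$. Multiplication by $L=L(\varepsilon)$ gives
\[
w^\ell+Lw^{\ell+1}\le\varepsilon Lw^\ell .
\]
Both terms on the left are nonnegative, so
\[
w^\ell\le\varepsilon Lw^\ell\le\varepsilon^\ell Lw^1\le\varepsilon^\ell|w^1|\,y(\varepsilon).
\]
Letting $\varepsilon\to0$ shows that $w^\ell_j=0$ for $\ell>d_j$.

\emph{Step 4: $k_j\ge d_j$.} Fix an internal action at $j$, with successor $a$. By \eqref{eq:disc}, the function $1+a^\top y(\varepsilon)-(1+\varepsilon)y_j(\varepsilon)$ is nonnegative along a sequence tending to zero. For $\ell\ge1$, its coefficient of $\varepsilon^{-\ell}$ is
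\[
\Delta^\ell=a^\top y^\ell-y^\ell_j-y^{\ell+1}_j ,
\]
where $y^{n+1}=0$. Hence the first nonzero number among $\Delta^n,\dots,\Delta^1$, if there is one, is positive. Put
\[
w^\ell=\sum_{i=\ell}^n\Lambda^{i-\ell}y^i,\qquad w^{n+1}=0,
\]
extended by zero outside $\cF'$. Then
\[
a^\top w^\ell-w^\ell_j-w^{\ell+1}_j=\sum_{i=\ell}^n\Lambda^{i-\ell}\Delta^i .
\]
For large $\Lambda$ this is nonnegative for all $\ell$ and all internal actions. Moreover, $w^\ell_j$ is then positive for $\ell\le d_j$ and zero for $\ell>d_j$. Adding $\Lambda'(\lambda-1)^\ell w^\circ$ to $w^\ell$, with $\Lambda'$ large, makes \eqref{eq:chain} hold for the remaining free actions as well. Thus $k_j\ge d_j$.
\end{IEEEproof}

\subsection{Growth of the cost}

The lower bound rests on the fact that a large quantity can only be removed slowly, and meanwhile feeds the level below it.

\begin{lemma}\label{le:low}
Let $x\in X$, with $k_j\le n$ whenever $x_j>0$. Every admissible trajectory from $x$ incurs a cost of at least $c\,\Phi(x)$ within $C(1+\sqrt{\Phi(x)})$ steps. If all depths are zero, $n$ steps suffice.
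\end{lemma}
\begin{IEEEproof}
By \eqref{eq:obs}, the first $n$ steps cost at least $c|x|$. This proves the claim unless the largest term of $\Phi(x)$ is $x_j^{2^k}$, with $k=k_j\ge1$ and $x_j$ above a constant of our choice. In that case, use a fixed feasible point of \eqref{eq:lp2} with $w^k_j>0$, and put $m_\ell(t)=w^{\ell\top}x_\cI(t)\ge0$. By \eqref{eq:drift}, there is $\gamma>0$ with
\[
m_\ell(t+1)\ge m_\ell(t)+m_{\ell+1}(t)-\gamma\qquad\text{for all }\ell.
\]

Suppose that $m_\ell(t_0)\ge R\ge16\gamma$, and let $\tau=\lfloor R/(2\gamma)\rfloor\ge R/(4\gamma)$. Then $m_\ell(t)\ge R/2$ for $t_0\le t\le t_0+\tau$. If $\ell\ge2$, it follows that
\[
m_{\ell-1}(t_0+\tau)\ge\tau\Big(\frac R2-\gamma\Big)\ge\frac{R^2}{16\gamma}\ge R .
\]
Start from $R_k=w^k_jx_j$, which we may assume is at least $16\gamma$, and define $R_{\ell-1}=R_\ell^2/(16\gamma)$. Then $R_1$ is a constant multiple of $x_j^{2^{k-1}}$. Within $CR_1$ steps, $m_1$ reaches $R_1$ and then stays above $R_1/2$ for at least $R_1/(4\gamma)$ steps. Since $m_1(t)\le C|x(t)|$, inequality \eqref{eq:obs} shows that a cost of at least $cR_1^2\ge c\,\Phi(x)$ is incurred within $CR_1+n$ steps.
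\end{IEEEproof}

For the upper bound we park most of the content and release it slowly, beginning with the greatest depth. Put
\[
\Psi=1+\sum_{j:\,k_j\ge1}x_j^{2^{k_j-1}} .
\]

\begin{lemma}\label{le:up}
Suppose that \eqref{eq:p} has a solution $p\ge0$, and let $x\in X$. Suppose also that ($ii$) holds or that $x$ is supported in $\cF$. Then some admissible trajectory from $x$ satisfies
\[
\sup_t|x(t)|\le C(\Psi+|x|),\qquad \sum_t|x(t)|\le C(\Psi^2+|x|).
\]
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{le:comp}, it suffices to construct a sequence that starts at or above $x$, respects the capacities, and satisfies the dynamics as an inequality. We construct it as a sum of two parts, using $U(x')+U(x'')\subseteq U(x'+x'')$. The \emph{parked} part $z(t)$ is supported in $\cF$ and starts at $x_\cI$. It follows the actions of Lemma~\ref{le:depth}(b), and so needs no capacity.

\emph{Phase 1.} If $x$ is supported in $\cF$, skip this phase and put $t_1=0$, $\xi(0)=0$. Otherwise ($ii$) holds, so $\cF=\cI$ by Lemma~\ref{le:depth}(a). By Lemma~\ref{le:store}, there is a feasible point $(\xi^\circ,\nu^\circ,\eta)$ of \eqref{eq:lp3} with $0<\eta<1$. For $t=qn+\tau$ with $0\le\tau<n$, put
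\[
\begin{gathered}
(\xi(t),\nu(t))=(1-\eta)^q\big(\xi^\circ(\tau),\nu^\circ(\tau)\big),\\
z(t+1)=Pz(t)+\big(A\xi(t)+B\nu(t)\big)_\cI .
\end{gathered}
\]
The sum $\xi+z$ has the required properties. Stop at a time $t_1$, independent of $x$, at which $p^\top\xi(t_1)\le\vartheta/2$.

\emph{Phase 2.} Let $Q=A+BK^*$ and $\alpha(t_1)=\xi(t_1)$. The \emph{active} part $\alpha$ uses the input $K^*\alpha$, and
\[
\alpha(t+1)=Q\alpha(t)+\delta(t),\qquad z(t+1)=Pz(t)-\delta(t).
\]
Call the nodes of $\cF$ with depth $\ell$ \emph{level} $\ell$, and measure the content of a level with the weights $\omega$. The transfer $\delta(t)$, with $0\le\delta(t)\le Pz(t)$, is taken from the highest level $\ell\ge1$ on which $Pz(t)$ is nonzero. Its weight is a constant $\delta_0>0$, or the whole content of that level if this is less. If there is no such level, $\delta(t)=0$.

We have $p^\top Q^t\alpha(t_1)\le\vartheta/2$ and $\sum_t\|Q^t\|<\infty$. So $\delta_0$ can be chosen, independently of $x$, such that $p^\top\alpha(t)\le\vartheta$ for all $t\ge t_1$. The sum $\alpha+z$ then respects the capacities.

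\emph{Estimates.} Let $\Psi_\ell=\Psi^{2^{1-\ell}}$ for $\ell\ge1$, so that $\Psi_{\ell+1}^2=\Psi_\ell$. Parked content never moves to a higher level, and $t_1$ is constant. Up to time $t_1$, level $\ell\ge1$ therefore holds at most $C\Psi_\ell$, and level $0$ at most $C(\Psi+|x|)$.

We claim that each level $\ell\ge1$ always holds at most $C\Psi_\ell$ and is empty from time $t_1+C\Psi_\ell$ on. Suppose that this holds for all higher levels, which is vacuous for $\ell=n$. Their total contribution to level $\ell$ after time $t_1$ is then at most $C\Psi_{\ell+1}^2=C\Psi_\ell$. Apart from this inflow and the transfers, the weighted content of level $\ell$ is conserved, by \eqref{eq:omega}. Once the higher levels are empty, level $\ell$ loses $\delta_0$ in each step until it is empty. This proves the claim.

The levels $\ell\ge1$ thus hold at most $C\Psi$, for at most $C\Psi$ steps. By \eqref{eq:omega}, level $0$ loses at least a fixed fraction of its weighted content in each step. It receives at most $C\Psi$ per step and $C\Psi^2$ in total. So $z$ satisfies both bounds. Finally, $\alpha$ is bounded, and $\sum_t|\alpha(t)|\le C\Psi$ because at most $C\Psi$ transfers are made.
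\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Assume ($i$). For small $\theta>0$ we have $F^t(0)_j\le J^*(\theta e_j)/\theta<\infty$. So the increasing iterates $F^t(0)$ converge to a solution of \eqref{eq:p}. Lemma~\ref{le:depth}(a) gives $\cF=\cI$. The actions in Lemma~\ref{le:depth}(b), with zero columns on $\cB$, then form a parking gain. A trajectory of finite cost from $\bar x_\cB$ tends to zero, and Lemma~\ref{le:comp} with $S=\cB$ gives a storage trajectory below it. Hence ($ii$) holds.

The three conditions in ($ii$) are equivalent to the three conditions in ($iii$), by Lemmas~\ref{le:fix}, \ref{le:depth} and~\ref{le:store} respectively.

Assume ($ii$). The stage cost is at most $C|x(t)|$, so Lemma~\ref{le:up} gives
\[
J^*(x)\le C(\Psi^2+|x|)\le C(1+\Phi(x)).
\]
This proves ($i$). If $p^\top x\le\vartheta$, then $J^*(x)=p^\top x\le C\Phi(x)$. Otherwise $\Phi(x)\ge c$, and the additive constant can be absorbed. This is the upper bound in \eqref{eq:law}. The lower bound is Lemma~\ref{le:low}, and the remaining statements were proved after \eqref{eq:obs}.
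\end{IEEEproof}

Lemmas~\ref{le:depth}--\ref{le:up} also give a statement about individual nodes, which applies even when ($i$) fails.

\begin{corollary}
Let Assumptions \ref{as:pos} and \ref{as:obs} hold, and suppose that \eqref{eq:p} has a solution $p\ge0$. Let $j\in\cI$. If $k_j=n+1$, then $J^*(Re_j)=\infty$ for all large $R$. Otherwise
\[
cR^{2^{k_j}}\le J^*(Re_j)\le CR^{2^{k_j}}\qquad\text{for }R\ge1.
\]
\end{corollary}

If $A=I$, the action $u=0$ is free and has successor $e_j$, so \eqref{eq:chain} gives $k_j\le1$. Exponents above two are thus caused by the underlying dynamics. Our first example shows that such dynamics also rule out a static treatment of storage.

\begin{example}\label{ex:store}
Let $n\ge3$. Nodes $1,\dots,n-1$ form a conveyor, with $Ae_j=e_{j+1}$ for $j\le n-2$ and $Ae_{n-1}=0$. Node $n$ is a store, with $Ae_n=e_n$. A single input moves content from the store to the end of the conveyor, so $B=e_{n-1}-e_n$ and $E_1=e_n$. Take $\bar x=s=\one$, $r=0$ and $G=0$.

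From $x(0)=\one$, the limit at node $n-1$ forces $u(t)=0$ for $t\le n-3$. The input $u(n-2)=1/2$ then gives $x(n-1)<\one$. Equation \eqref{eq:p} is solved by $p_j=n-j$ for $j<n$ and $p_n=2$. By Theorem~\ref{th:main}, the cost is finite on $X$.

The horizon $n$ in \eqref{eq:lp3} can therefore not be replaced by $n-2$. Furthermore, a linear feedback that is admissible on $X$ is nonnegative and vanishes at $\one$, so it is zero. It never empties the store, and its cost from $\one$ is infinite.
\end{example}

\section{Finite-horizon implementation}

We now turn to the exact optimum. Let $V_N(x_0)$ be the value of the linear program
\begin{equation}\label{eq:VN}
\begin{aligned}
\text{Minimize}\;\;&\sum_{t=0}^{N-1}\left[s^\top x(t)+r^\top u(t)\right]+p^\top x(N)\\
\text{subject to}\;\;&\text{the constraints of \eqref{eq:prob} for }t<N\\
&x(N)\le\bar x .
\end{aligned}
\end{equation}
Since $J^*(x)\ge p^\top x$, we have $V_N\le J^*$. If a minimizer has $p^\top x(N)\le\vartheta$, it can be continued by $K^*$ at total cost $V_N(x_0)$, and is then optimal for \eqref{eq:prob}. One may therefore double $N$ until this test is passed. The next theorem bounds the horizon at which this happens.

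\begin{theorem}\label{th:hor}
Let Assumptions \ref{as:pos} and \ref{as:obs} and the equivalent conditions of Theorem~\ref{th:main} hold. Put $k=\max_jk_j$.
\begin{itemize}
\item[(a)] If $x\in X$ and $N\ge C(1+\sqrt{\Phi(x)})$, then $V_N(x)=J^*(x)$, and every minimizer of \eqref{eq:VN} has $p^\top x(N)\le\vartheta$. If $k=0$, it suffices that $N\ge C\log(2+|x|)$.
\item[(b)] If $k_j\ge1$ and $R\ge1$, then for all $N\ge1$,
\[
V_N(Re_j)\le\frac{CN}{R^{2^{k_j-1}}}\,J^*(Re_j).
\]
\end{itemize}
In particular, $J^*$ is convex and is piecewise affine on bounded subsets of $X$. If $k\ge1$, the shortest horizon that is exact for all $x\in X$ with $|x|\le R$ is of order $R^{2^{k-1}}$ as $R\to\infty$.
\end{theorem}
\begin{IEEEproof}
The admissible trajectories from $x$ form a compact set in the product topology, and the cost is lower semicontinuous. So an optimal trajectory exists. Take any one, and put $J_t=J^*(x(t))$, which is its remaining cost and is nonincreasing in $t$.

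By Lemma~\ref{le:low} and \eqref{eq:law}, $J_t$ decreases by a fixed fraction within $C(1+\sqrt{J_t})$ steps, and within $n$ steps if $k=0$. After $C\log(2+J_0)$ such rounds it is at most $\vartheta/2$. Summing a geometric series, these rounds last at most $C(1+\sqrt{J_0})$ steps in total, or $C\log(2+J_0)$ steps if $k=0$. For $N$ as in (a), every optimal trajectory thus satisfies
\begin{equation}\label{eq:half}
p^\top x(N)\le J_N\le\vartheta/2 .
\end{equation}
Its first $N$ steps form a feasible point of \eqref{eq:VN} with objective $J^*(x)$.

Suppose that a minimizer of \eqref{eq:VN} has $p^\top x(N)>\vartheta/2$. The segment joining it to the point just found contains a point with $\vartheta/2<p^\top x(N)\le\vartheta$ and objective at most $J^*(x)$. Continuing that point by $K^*$ gives an optimal trajectory, contrary to \eqref{eq:half}. So every minimizer passes the test, which proves (a).

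For (b), use the first $N$ steps of the trajectory of Lemma~\ref{le:up}. Its state is bounded by $CR^{2^{k_j-1}}$, so $V_N(Re_j)\le CNR^{2^{k_j-1}}$. Now compare with \eqref{eq:law}.

The value of a linear program is convex and piecewise affine in its right-hand side. The final statements therefore follow from (a) and (b).
\end{IEEEproof}

Part (b) shows that a horizon of smaller order does not even give the cost within a constant factor.

\section{Example: a cascade of accumulators}

The following network attains the largest possible depth. It also shows that the polynomial-size formula for the optimal value in~\cite{otr} has no counterpart under capacities.

\begin{example}
Consider $n$ stages. The stock at each stage persists until it is removed, and meanwhile generates stock at the next stage:
\[
\begin{aligned}
x_1(t+1)&=x_1(t)-u_1(t),\\
x_j(t+1)&=x_j(t)+x_{j-1}(t)-u_j(t),\qquad j\ge2.
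\end{aligned}
\]
The inputs satisfy $0\le u_j\le x_j$ and $u_j\le1$. Storage is unlimited, $s=\one$ and $r=0$. Both assumptions hold, as do those of~\cite{otr}.

Without the bound $u_j\le1$, the optimal feedback is $u=x$ and $p_j=n+1-j$. With the bound, the only free action is $u=0$, so \eqref{eq:chain} reads $w^{\ell+1}_j\le w^\ell_{j+1}$, with $w^\ell_{n+1}=0$. Hence $k_j=n+1-j$. By Theorem~\ref{th:main} the cost is finite everywhere, and $J^*(Re_1)$ is of order $R^{2^n}$. By Theorem~\ref{th:hor}, the shortest exact horizon for loads up to $R$ is of order $R^{2^{n-1}}$.

An explicit bound is also available. Suppose that $x_j(t)\ge R_j$ for an integer $R_j\ge3$, with $j<n$. Every admissible input then gives
\[
x_{j+1}(t+R_j)\ge\sum_{i=0}^{R_j-1}(R_j-i-1)=:R_{j+1}\ge\frac{R_j^2}{3}.
\]
Starting from $R_1=6$, we obtain $J^*(6e_1)\ge R_n\ge2^{2^{n-1}}$. The finite optimal value of a rational linear program has encoding length polynomial in that of the program. So no family of rational linear programs of size polynomial in $n$ has the values $J^*(6e_1)$. Finiteness of the cost and its growth exponents are nevertheless given by \eqref{eq:lp1}--\eqref{eq:lp3}.
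\end{example}

\section{Conclusion}

For positive networks with an observable linear cost, we have shown that finiteness of the optimal cost under capacity constraints is decided by three linear programs of polynomial size. When the cost is finite on the whole state space, it is linear near the origin, its growth exponents are powers of two, and a finite-horizon program gives its exact value. The constants in the growth law depend on the data, and we have not identified the leading coefficient. Storage limits shared by several nodes, and cost-free nodes that consume capacity, are not covered and remain to be studied.

\end{document}
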